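\documentclass[onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite,hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}_q}
\newcommand{\Za}{\mathbb{Z}_\alpha}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\condH}[2]{\mathbf{H}\left(#1 \mid #2\right)}

\begin{document}

\title{Bandwidth Cost of Successive Global Merges of Locally Repairable Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
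\maketitle

\begin{abstract}
Data in a distributed storage system may be moved to a wider code several times, so that the final code of one conversion becomes the initial code of the next. Known bounds on conversion bandwidth treat each conversion in isolation. We ask whether bandwidth-optimal merges of Locally Repairable Codes (LRCs) can be performed one after another. We consider stable global merges of systematic optimal-distance LRCs whose local groups have $r$ information nodes and $\ell\ge1$ local parity nodes.

We determine the exact trade-off among the read bandwidth costs of any finite sequence of such merges. The lower bounds hold for nonlinear codes, and linear codes attain them over large fields for suitable node sizes. If every intermediate code has at most $r$ global parities, then all merges can be optimal at once. For every larger number of intermediate global parities, there are two merges, each of constant cost per codeword in isolation, such that performing the first optimally forces the cost of the second to grow linearly with the dimension. We also solve the online problem, in which future parameters are unknown apart from upper bounds. When these bounds are large, the best competitive ratio for the total read bandwidth tends to $1+\ell/r$, the storage overhead of a local group. Neither randomization nor a fixed amount of lookahead improves this limit.
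\end{abstract}

\section{Introduction}

Large storage systems use \emph{erasure codes} to survive node failures with little redundancy. \emph{Locally repairable codes} (LRCs)~\cite{gopalan,azure,prakash} also keep the repair of common failures cheap. In a $(k,g,r,\ell)$-LRC, the $k$ information nodes are arranged in groups of $r$. Each group is protected by $\ell$ \emph{local parity nodes}, and the whole codeword by $g$ \emph{global parity nodes}. The code is \emph{optimal-distance} if it corrects every pattern of $g+\ell$ erasures.

The best parameters for a piece of data change as devices age and as the data cools~\cite{heart,morph}. \emph{Convertible codes}, introduced by Maturana and Rashmi~\cite{convertible}, allow such changes without full re-encoding. For LRCs, a basic conversion is the \emph{global merge}~\cite{lrcc}: several codewords with $g^I$ global parities each are joined into one codeword with $g^F$ global parities, while $r$ and $\ell$ stay fixed. The merge is \emph{stable} if the local groups are left untouched. Chopra, Singhvi and Rashmi~\cite{source} bounded the read bandwidth of stable global merges between optimal-distance LRCs, and showed that the constructions of~\cite{lrcc} are optimal when $g^F\le r$.

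Such an optimality statement allows both codes to be designed for the one merge at hand. When data are merged repeatedly, every intermediate code has to serve two merges. This raises the question studied here: \emph{can bandwidth-optimal merges be composed, and if they cannot, what does a sequence of merges cost?}

A small example, which is an instance of Theorem~\ref{thm:compose}, shows the difficulty. Let $r=2$ and $\ell=1$, start with at least two local groups per codeword, and let the number of global parities evolve as $3\to3\to4$. After local decoding, four erasures in the local groups leave at most two nodes' worth of unknown data. For this reason the first merge needs only two of the three global parities of each codeword. Five erasures, however, can leave three nodes' worth of unknown data. If the first merge reads all three parities, then the second merge also reads three nodes per codeword. If the first merge reads only the optimal amount, then the second must read at least $2+0.3k$ nodes' worth of data per codeword, where $k$ is the dimension of the intermediate code. The intermediate codes in the two cases have the same parameters and the same distance.

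In this work, we answer the question for stable global merges of optimal-distance LRCs with fixed $r,\ell\ge1$. All costs are read bandwidth costs. The lower bounds hold for every field and node size, without linearity assumptions. The matching codes are linear, and need a large field and a node size satisfying a divisibility condition.
\begin{enumerate}[(i)]
\item The achievable costs of a sequence of merges are described exactly by linear inequalities, with one family of inequalities for each window of consecutive merges (Theorem~\ref{thm:region}).
\item Optimal merges can be composed whenever the intermediate codes have at most $r$ global parities. For every $g>r$, there is a pair of merges through a code with $g$ global parities for which optimizing the first merge increases the total cost by a factor linear in the initial dimension (Theorem~\ref{thm:compose}). The threshold $r$ that appears in~\cite{source} is therefore also the threshold for composition.
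\item The least total download from the local groups is given by a simple recursion (Theorem~\ref{thm:total}). If we start with at least $r$ global parities and add one in each of $m$ merges, then the isolated optima have a bounded sum per stored symbol. The true cost per stored symbol is $\theta\ln m+O(1)$, where $\theta\in(0,1)$ solves $\theta(1-\ln\theta)=r/(r+\ell)$ (Theorem~\ref{thm:gradual}).
\item A rule that knows only upper bounds on the future parameters stays within a factor $1+\ell/r$ of the best total cost. When these bounds are large, no smaller constant is possible, even with randomization and fixed lookahead. Theorem~\ref{thm:online} gives the exact limiting ratio for every bound $G\ge r$ on the number of global parities.
\end{enumerate}

\textbf{Outline of the paper:}
Section~\ref{sec:background} sets up the model and discusses related work. Section~\ref{sec:ineq} proves the window inequalities. Section~\ref{sec:cost} shows that they are tight and derives the results on composition and total cost. Section~\ref{sec:online} treats the online problem, and Section~\ref{sec:conclusion} concludes.

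\section{Background and Notation}\label{sec:background}

We write $[a]=\{1,\dots,a\}$ and $x^+=\max\{x,0\}$. Each node stores $\alpha$ symbols of $\F$, and entropies are taken to base $q$. The integers $r,\ell\ge1$ are fixed throughout, and
\[
w:=r+\ell,\qquad \rho:=r/w .
\]

\subsection{Locally Repairable Codes}

\begin{definition}[$(k,g,r,\ell)$-LRC~\cite{lrcc,source}]
Let $k=\mu r$. A $(k,g,r,\ell)$-LRC is a systematic code, not necessarily linear, that consists of $\mu$ disjoint \emph{local groups} and $g$ global parity nodes. A local group has $r$ information nodes and $\ell$ local parity nodes that are functions of them, and any $r$ of its $w$ nodes determine the rest. The global parity nodes are functions of the $k$ information nodes. The code is \emph{optimal-distance} if any $g+\ell$ erased nodes are determined by the remaining nodes.
\end{definition}

We call the $\mu w$ nodes in the local groups the \emph{local nodes}.

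\subsection{Stable Global Merges}

A global merge converts $\lambda\ge2$ codewords of an optimal-distance $(k,g^I,r,\ell)$-LRC into one codeword of an optimal-distance $(\lambda k,g^F,r,\ell)$-LRC that stores the same data. We use the model of stable merges from~\cite[Sec.~IV]{source}. All local groups are kept, all initial global parity nodes are retired, and all final global parity nodes are new. Every initial node sends a coordinator a fixed number of symbols, at most $\alpha$, computed from its own content by a deterministic function. The coordinator computes the new nodes from these symbols. The \emph{read bandwidth cost} is the total number of symbols sent. The write cost is always $g^F\alpha$, and we do not count it.

\subsection{Merge Chains}

\begin{definition}[Schedule and merge chain]
A \emph{schedule} of length $m\ge1$ consists of positive integers $\mu_0,g_0$ and \emph{requests} $(\lambda_j,g_j)$, $j\in[m]$, with integers $\lambda_j\ge2$ and $g_j\ge1$. Put $\mu_j=\lambda_j\mu_{j-1}$, $k_j=r\mu_j$ and $N_j=w\mu_j$. A \emph{merge chain} for the schedule consists of
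\begin{enumerate}[(i)]
\item optimal-distance $(k_j,g_j,r,\ell)$-LRCs $\cC_j$, $0\le j\le m$, with common $q$ and $\alpha$, and
\item for each $j\in[m]$, a stable global merge from $\cC_{j-1}$ to $\cC_j$, called \emph{merge $j$}.
\end{enumerate}
\end{definition}

Thus retired nodes are unavailable to later merges, and the coordinator keeps no data between merges.

Let $\sigma_j\alpha$ be the number of symbols that merge $j$ downloads from the global parity nodes of an input codeword, averaged over its $\lambda_j$ input codewords. Let $\beta_j\alpha$ be the number of symbols that it downloads from a local node, averaged over the $N_j$ local nodes. We call $(\sigma_j,\beta_j)_{j\in[m]}$ the \emph{profile} of the chain, and write
\[
B_{ij}:=\beta_i+\dots+\beta_j ,
\]
where an empty sum is zero. The read bandwidth cost of merge $j$ is $\lambda_jc_j\alpha$, where
\[
c_j:=\sigma_j+N_{j-1}\beta_j
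\]
is its \emph{cost per input codeword}. To produce one codeword of $\cC_m$, merge $j$ is executed $N_m/N_j$ times. The total download is therefore $N_m\alpha\Gamma$, where
\begin{equation}\label{eq:Gamma}
\Gamma:=\sum_{j=1}^m\frac{c_j}{N_{j-1}}=B_{1m}+\sum_{j=1}^m\frac{\sigma_j}{N_{j-1}}
\end{equation}
is the \emph{total cost} per symbol stored in the local nodes. Re-encoding would contribute $\rho$ to $\Gamma$ at every merge. We write $\Gamma^*$ for the infimum of $\Gamma$ over all chains for the schedule, with $q$ and $\alpha$ unrestricted.

\subsection{Related Work}

Maturana and Rashmi~\cite{bandwidth} determined the bandwidth cost of merging MDS codes by means of information flow graphs. They also constructed initial codes that are optimal for several alternative targets, each reached in one conversion. The closest work to ours is~\cite{source}, which adapts the entropy method of~\cite{singhvi} to one global merge of LRCs. Shi and Fang~\cite{shifang} determined the cost of one stable global split for $g^I,g^F\le r$. Ge, Gruica, Cai, Tang and Kruglik~\cite{universal1,universal2} gave lower bounds for one conversion between arbitrary linear codes, by conditioning on a set of nodes and averaging over such sets. For a window consisting of one merge, Lemma~\ref{lem:window} is an argument of the same kind as those in~\cite{source,universal1,universal2}. The access cost of one LRC conversion is studied in~\cite{kong,gecaitang,shifanggao}. We are not aware of earlier bounds that couple successive conversions, or of a competitive analysis, in the sense of~\cite{sleator}, of code conversion.

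Several of our tools come from elsewhere. Cuts that pass through a sequence of operations, matched by generic linear combinations, are the basis of functional repair~\cite{dimakis}, which rests on network coding~\cite{ho}. Counting the erasures that remain after local decoding is standard for partial-MDS codes~\cite{pmds}. The function $\nu$ below is the dimension/length profile~\cite{forney} of a direct sum of MDS codes. That $g$ global parities may carry less than $g$ nodes' worth of information is familiar from optimal codes with all-symbol locality~\cite{prakash,tamobarg}.

\section{Information-Theoretic Inequalities for Merge Chains}\label{sec:ineq}

In this section, we derive constraints that the profile of every merge chain satisfies. They are stated in terms of two functions on the nonnegative integers:
\begin{align*}
\nu(e)&:=r\lfloor e/w\rfloor+\bigl((e\bmod w)-\ell\bigr)^+,\\
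h(g)&:=\nu(g+\ell)=r\lfloor g/w\rfloor+\min\{g\bmod w,\;r\}.
\end{align*}
We will see that $\nu(e)$ is the largest amount of data, measured in nodes, that the local parities leave undetermined after $e$ erasures. Hence $h(g)$ is the most that the distance requirement asks of $g$ global parities for any one erasure pattern. A set of $e$ local nodes is \emph{packed} if it consists of $\lfloor e/w\rfloor$ whole groups and $e\bmod w$ nodes of one further group.

\begin{proposition}\label{prop:nu}
The following hold.
\begin{enumerate}[(i)]
\item The functions $\nu$ and $h$ vanish at $0$ and have increments in $\{0,1\}$. Moreover, $\nu(\mu w)=\mu r$ and $\rho e-\ell\le\nu(e)\le\rho e$.
\item We have $\rho g\le h(g)\le g$, and $h(g)=g$ if and only if $g\le r$.
\item If a set of $e$ local nodes has $e_\tau$ nodes in group $\tau$, then $\sum_\tau(e_\tau-\ell)^+\le\nu(e)$. Equality holds for packed sets.
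\end{enumerate}
\end{proposition}
\begin{IEEEproof}
Parts (i) and (ii) follow from the formulas, because for $0\le b<w$ we have $-\ell\le(b-\ell)^+-\rho b\le0$ and $\rho b\le\min\{b,r\}\le b$. For (iii), write $e=aw+b$ with $0\le b<w$, and let $s$ be the number of groups with $e_\tau>\ell$. If $s\le a$, the sum is at most $sr\le ar$. If $s\ge a+1$, it is at most $e-s\ell\le ar+b-\ell$. The case of equality is immediate.
\end{IEEEproof}

From now on, the information nodes are independent and uniform. For a set $\cE$ of local nodes of a codeword, $Z_\cE$ denotes their contents, and $\bar\cE$ denotes the set of the remaining local nodes.

\begin{proposition}\label{prop:entropy}
If $\cE$ is a packed set of $e$ local nodes, then $\condH{Z_\cE}{Z_{\bar\cE}}=\nu(e)\alpha$.
\end{proposition}
\begin{IEEEproof}
The groups are independent, and each has entropy $r\alpha$. Any $r$ nodes of a group determine the group, so they are jointly uniform. If $\cE$ has $e_\tau$ nodes in group $\tau$, then the other nodes of this group have entropy $\min\{r,w-e_\tau\}\alpha$. The group therefore contributes $(e_\tau-\ell)^+\alpha$, and Proposition~\ref{prop:nu}(iii) completes the proof.
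\end{IEEEproof}

Next, we follow one erasure pattern through several merges. For $1\le i\le j\le m$, let
\[
e_{ij}:=\min\{N_{i-1},\;g_j+\ell\}.
\]
A pattern of at most $e_{ij}$ erasures fits inside one input codeword of merge $i$, and must be correctable after merge $j$. Note that
\begin{equation}\label{eq:nueij}
\nu(e_{ij})=\min\{k_{i-1},\,h(g_j)\}.
\end{equation}

\begin{definition}[Admissible profile]
A real vector $(\sigma_j,\beta_j)_{j\in[m]}$ is \emph{admissible} for a schedule if
\begin{equation}\label{eq:box}
0\le\sigma_j\le g_{j-1}\quad\text{and}\quad 0\le\beta_j\le1\qquad\text{for all }j\in[m],
\end{equation}
and if, for all $1\le i\le j\le m$, it satisfies the \emph{window inequalities}
\[
\W(i,j):\qquad \sigma_i+e\,B_{ij}\;\ge\;\nu(e)\qquad\text{for all }e\in[e_{ij}].
\]
\end{definition}

\begin{lemma}\label{lem:window}
The profile of every merge chain is admissible.
\end{lemma}
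\begin{IEEEproof}
No node sends more than $\alpha$ symbols, which gives~\eqref{eq:box}. Fix $i\le j$ and $e\in[e_{ij}]$, and consider all the merges that lead to one codeword of $\cC_j$. For $t\le j$, its $N_j$ local nodes are partitioned into \emph{level-$t$ blocks}, namely the sets of local nodes of the codewords of $\cC_t$ from which it was built.

Let $\cB$ be a level-$(i-1)$ block, and let $\cE\subseteq\cB$ be a packed set of size $e$. Let $U$ be the data that merge $i$ downloads from the global parity nodes of $\cB$. Let $V$ be all the data that merges $i,\dots,j$ download from the nodes in $\cE$. For $i-1\le t\le j$, let $\cB_t$ be the level-$t$ block that contains $\cB$.

We show by induction on $t=i,\dots,j$ that $(Z_{\bar\cE},U,V)$ determines the global parities of $\cB_t$. It suffices to determine every download of the merge that forms $\cB_t$.
\begin{itemize}
\item A download from a local node is part of $V$ or is a function of $Z_{\bar\cE}$.
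\item An input block other than $\cB_{t-1}$ is disjoint from $\cE$, so its global parities are functions of $Z_{\bar\cE}$.
\item The download from the global parities of $\cB_{t-1}$ is $U$ if $t=i$. If $t>i$, it is determined by the induction hypothesis.
\end{itemize}
Taking $t=j$, we see that $(Z_{\bar\cE},U,V)$ determines every node of the codeword of $\cC_j$ outside $\cE$. Since $e\le g_j+\ell$, it also determines $Z_\cE$. Writing $|U|$ and $|V|$ for the numbers of symbols in $U$ and $V$, we obtain
\begin{align*}
\nu(e)\alpha&=\condH{Z_\cE}{Z_{\bar\cE}}\tag{Proposition~\ref{prop:entropy}}\\
&\le\condH{U,V}{Z_{\bar\cE}}+\condH{Z_\cE}{Z_{\bar\cE},U,V}\\
&\le|U|+|V|.
\end{align*}

Now choose $\cB$ uniformly, and then choose $\cE$ uniformly among the packed $e$-subsets of $\cB$. Such subsets exist because $e\le N_{i-1}$. Their family is invariant under permuting the groups of $\cB$ and the nodes within a group. Hence each of the $N_j$ local nodes lies in $\cE$ with probability $e/N_j$. The expectations of $|U|$ and $|V|$ are then $\sigma_i\alpha$ and $eB_{ij}\alpha$, which proves $\W(i,j)$.
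\end{IEEEproof}

The window inequality contains $\sigma_i$ but none of $\sigma_{i+1},\dots,\sigma_j$. Whatever merge $i$ leaves behind in the retired parities can be made up only by reading local nodes.

\section{Bandwidth Cost of Merge Chains}\label{sec:cost}

In this section, we show that the window inequalities are the only constraints, and then work out their consequences.

\subsection{A Matching Construction}\label{sec:construction}

Fix a schedule, an admissible profile, and integers $G\ge\max_{0\le j\le m}g_j$ and $N\ge N_m$. Suppose that all $\alpha\sigma_j$ and $\alpha\beta_j$ are integers, and that
\begin{equation}\label{eq:q}
q>2^G\alpha^2(N+1)^{G+\ell}.
\end{equation}
We index the symbols of a local node by $\Za$. An \emph{arc} is a nonempty set of cyclically consecutive elements of $\Za$.

\noindent\textit{Local Nodes:} Since $q>w\alpha$, there is a systematic $[w\alpha,r\alpha]$ Reed--Solomon code over $\F$. Each local group stores one of its codewords, with $\alpha$ symbols per node. Any $r$ nodes then determine the group. Let $\cL_j$ be the direct sum of $\mu_j$ copies of this code, with coordinates $[N_j]\times\Za$. For $\cE\subseteq[N_j]$ and $\cA\subseteq\Za$, let $\cL_j(\cE,\cA)$ be the subspace of words supported on $\cE\times\cA$. If $\cE$ has $e_\tau$ nodes in group $\tau$, then the MDS property gives
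\begin{equation}\label{eq:dim}
\dim\cL_j(\cE,\cA)=\sum_\tau\bigl(e_\tau|\cA|-\ell\alpha\bigr)^+ .
\end{equation}

\noindent\textit{Downloads:} Let $\cR_j\subseteq\Za$ consist of the residues of the integers in the interval $(\alpha B_{1,j-1},\,\alpha B_{1j}]$. Merge $j$ reads the symbols indexed by $\cR_j$ from every local node. Each merge thus resumes reading, cyclically, where the previous one stopped. Merge $j$ also reads the first $\alpha\sigma_j$ of the $\alpha g_{j-1}$ global parity symbols of every input codeword. Once a linear code $\cC_{j-1}$ is fixed, the entire download is a linear function $D_jx$ of the contents $x\in\cL_j$ of the local nodes. We also put $D_0x=x$.

\noindent\textit{Global Parity Nodes:} For $0\le j\le m$, the global parity symbols of $\cC_j$ are the entries of $M_jD_jx$, where the matrix $M_j$ has $\alpha$ rows for each of the $g_j$ nodes. We call $M_j$ \emph{generic} if the following holds for every $\cE\subseteq[N_j]$ with $|\cE|\le G+\ell$, every arc $\cA$, and every $\cQ\subseteq[g_j]$:
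\begin{quote}
If $\cW=D_j\cL_j(\cE,\cA)$ has dimension at most $\alpha|\cQ|$, then the first $\dim\cW$ of the rows of $M_j$ that belong to nodes in $\cQ$ define an injective map on $\cW$.
\end{quote}

\begin{lemma}\label{lem:generic}
For every choice of $M_0,\dots,M_{j-1}$, there is a generic $M_j$.
\end{lemma}
\begin{IEEEproof}
Choose $M_j$ uniformly at random. For a fixed triple $(\cE,\cA,\cQ)$, the condition asks that a uniformly random square matrix be nonsingular. This fails with probability less than $\sum_{a\ge1}q^{-a}=1/(q-1)$. There are at most $(N+1)^{G+\ell}\alpha^22^G\le q-1$ triples, so the union bound applies.
\end{IEEEproof}

\begin{lemma}\label{lem:distance}
If $M_0,\dots,M_j$ are generic, then $\cC_j$ is optimal-distance.
\end{lemma}
\begin{IEEEproof}
For $0\le i\le j$, let $\cA_i=\Za\setminus(\cR_{i+1}\cup\dots\cup\cR_j)$. This set is empty or an arc, and it has $\alpha(1-B_{i+1,j})^+$ elements. We prove by induction on $i$ that
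\begin{equation}\label{eq:claim}
D_i\text{ is injective on }\cL_i(\cE,\cA_i)\text{ for all }\cE\subseteq[N_i]\text{ with }|\cE|\le g_j+\ell .
\end{equation}
This is clear for $i=0$. Let $i\ge1$, and let $x\in\cL_i(\cE,\cA_i)$ satisfy $D_ix=0$. Let $x'$ and $\cE'$ be the parts of $x$ and $\cE$ in one input codeword of merge $i$. We must show that $x'=0$. The symbols indexed by $\cR_i$ are downloaded, so they vanish. Hence $x'$ lies in $\cV:=\cL_{i-1}(\cE',\cA_{i-1})$.

We may assume that $\cV\ne0$, so that $\cA_{i-1}$ is an arc of size $\alpha(1-B_{ij})$. Let $\cE'$ have $e_\tau$ nodes in group $\tau$. Let $\cT$ be the set of groups with $e_\tau(1-B_{ij})>\ell$, and put $e=\sum_{\tau\in\cT}e_\tau$. Then $1\le e\le e_{ij}$, and
\begin{align*}
\dim\cV&=\alpha\Bigl(\sum_{\tau\in\cT}(e_\tau-\ell)-eB_{ij}\Bigr)\tag{Equation~\eqref{eq:dim}}\\
&\le\alpha\bigl(\nu(e)-eB_{ij}\bigr)\tag{Proposition~\ref{prop:nu}(iii)}\\
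&\le\alpha\sigma_i\le\alpha g_{i-1}.\tag{Admissibility}
\end{align*}
By the induction hypothesis, $D_{i-1}$ is injective on $\cV$. Since $M_{i-1}$ is generic, taking $\cQ=[g_{i-1}]$ shows that the first $\dim\cV$ global parity symbols of $\cC_{i-1}$ define an injective map on $\cV$. Merge $i$ downloads these symbols, so they vanish at $x'$. Therefore $x'=0$, which proves~\eqref{eq:claim}.

Finally, suppose that at most $g_j+\ell$ nodes of $\cC_j$ are erased. Let $\cE$ be the set of erased local nodes and $\cQ$ the set of surviving global parity nodes, so that $|\cE|\le|\cQ|+\ell$. By~\eqref{eq:dim} and Proposition~\ref{prop:nu},
\[
\dim\cL_j(\cE,\Za)\le\alpha\,h(|\cQ|)\le\alpha|\cQ| .
\]
By~\eqref{eq:claim} with $i=j$, the map $D_j$ is injective on this space. Since $M_j$ is generic, so is the map given by the nodes in $\cQ$. Hence no nonzero codeword is supported on the erased nodes.
\end{IEEEproof}

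Combining the three lemmas gives the characterization.

\begin{theorem}\label{thm:region}
Fix a schedule with $g_0,\dots,g_m\le G$ and $N_m\le N$. The profile of every merge chain, linear or not, is admissible. Conversely, suppose that $(\sigma_j,\beta_j)_{j\in[m]}$ is admissible, that all $\alpha\sigma_j$ and $\alpha\beta_j$ are integers, and that the prime power $q$ satisfies~\eqref{eq:q}. Then it is the profile of a linear merge chain in which nodes send stored symbols without any computation. In particular, $\Gamma^*$ is attained, and it equals the minimum of~\eqref{eq:Gamma} over admissible profiles.
\end{theorem}
\begin{IEEEproof}
The first claim is Lemma~\ref{lem:window}, and the second follows from Lemmas~\ref{lem:generic} and~\ref{lem:distance}. The admissible profiles form a rational polytope, which is nonempty because it contains the point with all $\sigma_j=0$ and $\beta_j=1$. The minimum of~\eqref{eq:Gamma} is therefore attained at a rational point, and this point is the profile of a chain for suitable $\alpha$ and $q$.
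\end{IEEEproof}

\begin{remark}\label{rem:causal}
Once $G$, $\alpha$ and $q$ are fixed, the choice of $\cC_j$ uses only the schedule and the profile up to index $j$. The construction can thus be carried out one merge at a time.
\end{remark}

To discuss composition, we need the cost of a merge in isolation. For $1\le i\le j\le m$, define
\begin{equation}\label{eq:b}
b_{ij}:=\max_{e\in[e_{ij}]}\frac{(\nu(e)-g_{i-1})^+}{e}\in[0,\rho],
\qquad
\hat\sigma_j:=\min\{g_{j-1},\,h(g_j),\,k_{j-1}\}.
\end{equation}

\begin{corollary}\label{cor:single}
The least cost per input codeword of a single stable global merge with the parameters of merge $j$, over all $q$ and $\alpha$, is
\[
\hat c_j:=\hat\sigma_j+N_{j-1}b_{jj}.
\]
\end{corollary}
\begin{IEEEproof}
By Theorem~\ref{thm:region}, we must minimize $c_j$ subject to~\eqref{eq:box} and $\W(j,j)$. By~\eqref{eq:nueij}, $\hat\sigma_j=\min\{g_{j-1},\nu(e_{jj})\}$, so the point $(\hat\sigma_j,b_{jj})$ satisfies these constraints. If $b_{jj}=0$, then every feasible point has $c_j\ge\sigma_j+e_{jj}\beta_j\ge\nu(e_{jj})=\hat c_j$. If $b_{jj}>0$, then $\hat\sigma_j=g_{j-1}$. For a maximizer $e$ in~\eqref{eq:b}, $\W(j,j)$ gives $\beta_j\ge b_{jj}+(g_{j-1}-\sigma_j)/e$. Since $e\le N_{j-1}$ and $\sigma_j\le g_{j-1}$, it follows that $c_j\ge g_{j-1}+N_{j-1}b_{jj}$.
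\end{IEEEproof}

For $g_j\le r$ we have $b_{jj}=(g_j-g_{j-1})^+/(g_j+\ell)$, and $\hat c_j$ is the optimum established in~\cite{lrcc,source}. The formula also covers the range $g_j>r$, which~\cite{source} leaves open.

\subsection{Composing Optimal Merges}

We first identify when a window can be split into two shorter ones.

\begin{lemma}\label{lem:split}
Let a real vector satisfy~\eqref{eq:box}, and let $i<t\le j$. If $\sigma_t\le h(g_{t-1})$, then $\W(i,t-1)$ and $\W(t,j)$ together imply $\W(i,j)$.
\end{lemma}
\begin{IEEEproof}
Let $e\in[e_{ij}]$. If $e\le g_{t-1}+\ell$, then $e\le e_{i,t-1}$, and $\W(i,t-1)$ already gives the inequality. Otherwise, $g_{t-1}+\ell<e\le N_{i-1}$. Applying $\W(i,t-1)$ at $g_{t-1}+\ell$ gives
\[
\sigma_i+eB_{i,t-1}\;\ge\;\sigma_i+(g_{t-1}+\ell)B_{i,t-1}\;\ge\;h(g_{t-1})\;\ge\;\sigma_t .
\]
Now add $eB_{tj}$ to both ends and use $\W(t,j)$, which applies because $e\le e_{ij}\le e_{tj}$.
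\end{IEEEproof}

\begin{theorem}\label{thm:compose}
The following hold.
\begin{enumerate}[(i)]
\item Suppose that, for each $1\le t<m$, either $g_t\le r$ or $h(g_{t+1})\le h(g_t)$. Then there is a merge chain with $c_j=\hat c_j$ for all $j\in[m]$.
\item Let $g>r$, let $g'$ be the least integer with $h(g')=h(g)+1$, and put $d=g'+\ell$. Consider a schedule of length two with $(g_0,g_1,g_2)=(g,g,g')$ and $N_0\ge d$. Then $\hat c_1=h(g)$ and $\hat c_2=h(g)+1$, and every chain with $c_1=\hat c_1+x$ satisfies
\begin{equation}\label{eq:tradeoff}
c_2\;\ge\;\hat c_2+(1-x)\Bigl(\frac{N_1}{d}-1\Bigr).
\end{equation}
Equality is attained for every rational $x\in[0,1]$. Moreover, every chain with $c_1=\hat c_1$ has
\[
\Gamma\;\ge\;\frac{2N_0}{3d\,(h(g)+1)}\;\Gamma^* .
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(i) Take $\sigma_j=\hat\sigma_j$ and $\beta_j=b_{jj}$. This rational vector satisfies~\eqref{eq:box} and every $\W(j,j)$. Since $h(g)=g$ for $g\le r$, the hypothesis gives $\hat\sigma_j\le h(g_{j-1})$ for all $j\ge2$. Lemma~\ref{lem:split} with $t=j$ now yields every $\W(i,j)$ by induction on $j$, and Theorem~\ref{thm:region} provides the chain.

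(ii) Since $g>r$, we have $h(g)+1\le g$. Also, $k_0=\nu(N_0)\ge\nu(d)=h(g)+1$. Hence $b_{11}=b_{22}=0$, and $\hat c_1$ and $\hat c_2$ are as stated. We have $\sigma_1+d\beta_1\le c_1=h(g)+x$, so $\W(1,2)$ at $e=d$ gives
\begin{equation}\label{eq:beta2}
\beta_2\ge(1-x)/d .
\end{equation}
By $\W(2,2)$ at $e=d$,
\[
c_2=(\sigma_2+d\beta_2)+(N_1-d)\beta_2\ge h(g)+1+(N_1-d)\beta_2 .
\]
Together with~\eqref{eq:beta2}, this proves~\eqref{eq:tradeoff}.

For equality, take $\sigma_1=\sigma_2=h(g)+x$, $\beta_1=0$ and $\beta_2=(1-x)/d$. The minimality of $g'$ gives $\nu(e)\le h(g)$ for $e<d$, so all window inequalities with $e<d$ hold. The value $e=d$ occurs only in $\W(1,2)$ and $\W(2,2)$, where equality holds. The profile is thus admissible, and it meets~\eqref{eq:tradeoff} with equality.

The choice $x=1$ shows that $\Gamma^*\le(h(g)+1)(1/N_0+1/N_1)\le3(h(g)+1)/(2N_0)$. On the other hand, every chain with $x=0$ has $\Gamma\ge\beta_2\ge1/d$ by~\eqref{eq:beta2}.
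\end{IEEEproof}

Part (i) applies in particular when the number of global parities never increases, and when it never exceeds $r+\ell$.

\subsection{Total Cost of a Schedule}

When the initial codewords are long, the parity terms in~\eqref{eq:Gamma} are small, and the cost is governed by the download from the local nodes. Its minimum is given by the recursion
\begin{equation}\label{eq:Lambda}
\Lambda_0:=0,\qquad \Lambda_j:=\max_{1\le i\le j}\bigl(\Lambda_{i-1}+b_{ij}\bigr).
\end{equation}
Equivalently, $\Lambda_j$ is the largest sum of the values $b$ over a partition of the first $j$ merges into windows. Given a bound $G$ on $g_0,\dots,g_m$, put
\[
\eta_j:=\min\{h(g_{j-1}),\,h(g_j),\,k_{j-1}\},\qquad
s_j:=\min\{g_{j-1},\,g_j,\,k_{j-1},\,h(G)\}.
\]
The \emph{lazy profile} is defined by $\sigma_j=s_j$ and $\beta_j=\Lambda_j-\Lambda_{j-1}$. It carries over as much parity information as a later merge could use, and it reads local nodes only when some window forces it to.

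\begin{theorem}\label{thm:total}
Fix a schedule with $g_0,\dots,g_m\le G$.
\begin{enumerate}[(i)]
\item Every admissible profile, and hence every merge chain, satisfies $B_{1j}\ge\Lambda_j$ for all $j\in[m]$.
\item The lazy profile is admissible and has $B_{1j}=\Lambda_j$ for all $j$. It is the profile of a chain with $\alpha=\operatorname{lcm}(1,\dots,G+\ell)$ over every sufficiently large field.
\item The least total cost satisfies
\[
\Lambda_m+\sum_{j=1}^m\frac{\eta_j}{N_{j-1}}\;\le\;\Gamma^*\;\le\;\Lambda_m+\sum_{j=1}^m\frac{s_j}{N_{j-1}}\;\le\;\Lambda_m+\frac{2G}{N_0}.
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(i) Since $\sigma_i\le g_{i-1}$ and $B_{ij}\ge0$, the inequalities $\W(i,j)$ give $B_{ij}\ge b_{ij}$. The claim follows from~\eqref{eq:Lambda} by induction on $j$.

(ii) Since $0\le b_{ij}\le\rho$, the sequence $\Lambda_j$ is nondecreasing with increments at most $\rho$. Thus~\eqref{eq:box} holds. Let $e\in[e_{ij}]$. We check $\W(i,j)$ with $\sigma_i$ replaced by each of the four terms in the minimum that defines $s_i$.
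\begin{itemize}
\item The terms $k_{i-1}$ and $h(G)$ are at least $\nu(e)$, by~\eqref{eq:nueij}.
\item We have $B_{ij}=\Lambda_j-\Lambda_{i-1}\ge b_{ij}$, so $g_{i-1}+eB_{ij}\ge\nu(e)$.
\item If $i=j$, then $g_i\ge h(g_j)\ge\nu(e)$. If $i<j$, then $e\le e_{i+1,j}$ and $B_{ij}\ge B_{i+1,j}\ge b_{i+1,j}$, so $g_i+eB_{ij}\ge\nu(e)$.
\end{itemize}
Hence the profile is admissible. For the stated $\alpha$, every $\alpha b_{ij}$ is an integer, and therefore so is every $\alpha\beta_j$. Theorem~\ref{thm:region} now applies.

(iii) The upper bounds follow from (ii) and $N_j\ge2^jN_0$. For the lower bound, take an admissible profile and suppose that $\sigma_t<\eta_t$ for some $t$. Replace $(\sigma_t,\beta_t)$ by
\[
\sigma_t'=\eta_t,\qquad \beta_t'=\beta_t-\frac{\eta_t-\sigma_t}{N_{t-1}} .
\]
This preserves $c_t$, and hence $\Gamma$. We claim that it also preserves admissibility. By $\W(t,t)$ and~\eqref{eq:nueij}, we have $c_t\ge\nu(e_{tt})\ge\eta_t$, so $\beta_t'\ge0$. Since $\eta_t\le g_{t-1}$, condition~\eqref{eq:box} still holds. Windows that do not contain $t$ are unaffected. The left side of $\W(t,j)$ changes by $(\eta_t-\sigma_t)(1-e/N_{t-1})\ge0$. The remaining windows have $i<t\le j$, and they follow from Lemma~\ref{lem:split}, because $\sigma_t'\le h(g_{t-1})$.

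After at most $m$ such replacements, we have an admissible profile with the same $\Gamma$ and with $\sigma_j\ge\eta_j$ for all $j$. Applying (i) to this profile gives the lower bound.
\end{IEEEproof}

\begin{remark}
Two cheap merges need not have any cheap composition. With $g$, $g'$ and $d$ as in Theorem~\ref{thm:compose}(ii), let $(g_0,g_1,g_2)=(h(g),g,g')$ and $N_0\ge d$. Then $b_{11}=b_{22}=0$, so each merge in isolation can be done without reading a local node. Yet $\Lambda_2=b_{12}=1/d$, so every chain reads at least a $1/d$ fraction of the data in the local nodes.
\end{remark}

Over a long schedule, these losses accumulate at a rate that can be computed exactly. The function $y(1-\ln y)$ increases from $0$ to $1$ on $(0,1]$, so there is a unique $\theta\in(0,1)$ with $\theta(1-\ln\theta)=\rho$.

\begin{theorem}\label{thm:gradual}
Let $g_0\ge r$ and $g_j=g_0+j$ for all $j\in[m]$, and let $\mu_0\ge1$ and $\lambda_j\ge2$ be arbitrary. Then
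\[
\sum_{j=1}^m\frac{\hat c_j}{N_{j-1}}\le\frac{2g_0+2}{N_0},
\qquad\text{whereas}\qquad
\Gamma^*=\theta\ln m+O(1).
\]
The implied constant depends only on $r$, $\ell$ and $g_0$.
\end{theorem}
\begin{IEEEproof}
For $j\ge1$ we have $g_j>r$, and so $h(g_j)\le g_j-1=g_{j-1}$. Thus $b_{jj}=0$ and $\hat c_j\le g_{j-1}$. The first claim follows from $\sum_{t\ge0}(g_0+t)2^{-t}=2g_0+2$. Since $s_j\le g_{j-1}$, the same sum and Theorem~\ref{thm:total}(iii) give $\Gamma^*=\Lambda_m+O(1)$. It remains to estimate $\Lambda_m$.

We begin with the upper bound. The function $y-\theta\ln y$ on $y>0$ has its minimum $\rho$ at $y=\theta$, so $\rho-y\le\theta\ln(1/y)$ for all $y>0$. Suppose that $b_{ij}>0$, and write $u=g_{i-1}$ and $v=g_j\ge u+1$. Since $\nu(e)\le\rho e$,
\[
0<b_{ij}\le\rho-\frac{u}{v+\ell}\le\theta\ln\frac{v+\ell}{u}\le\theta\ln\frac vu+\frac{\ell}{v}.
\]
The first two inequalities give $wu<r(v+\ell)$. Hence $\ell u<r(v-u)+r\ell\le r(\ell+1)(v-u)$, and dividing by $uv$ gives $\ell/v\le r(\ell+1)(1/u-1/v)$. Therefore
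\[
b_{ij}\le\Phi(g_j)-\Phi(g_{i-1}),\qquad\text{where }\Phi(y):=\theta\ln y-\frac{r(\ell+1)}{y}.
\]
This also holds when $b_{ij}=0$, because $\Phi$ is increasing. By~\eqref{eq:Lambda}, $\Lambda_m\le\Phi(g_m)-\Phi(g_0)=\theta\ln m+O(1)$.

For the lower bound, put $u_a=\lceil\theta^{-a}\rceil$ and $t_a=u_a-g_0$. There is an $a_0$, depending only on $\theta$ and $g_0$, such that $0\le t_a<t_{a+1}$ and $2^{t_a}\ge u_{a+1}$ for all $a\ge a_0$. Let $a\ge a_0$ satisfy $t_{a+1}\le m$. Then $e=u_{a+1}$ is allowed in the window from $t_a+1$ to $t_{a+1}$. Since $\nu(e)\ge\rho e-\ell$,
\[
b_{t_a+1,\,t_{a+1}}\ge\rho-\frac{u_a+\ell}{u_{a+1}}\ge\rho-\theta-(\ell+1)\theta^{a+1}
=\theta\ln\frac1\theta-(\ell+1)\theta^{a+1}.
\]
There are $\ln m/\ln(1/\theta)-O(1)$ such consecutive windows, and the error terms have a bounded sum. Hence $\Lambda_m\ge\theta\ln m-O(1)$.
\end{IEEEproof}

\section{Bandwidth Cost of Online Merging}\label{sec:online}

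Theorem~\ref{thm:compose} shows that the right amount to read in one merge depends on the merges that follow. In this section, we determine the cost of not knowing them.

\begin{definition}[Online strategy]
Fix integers $G$ and $N$, and consider the schedules with $g_0,\dots,g_m\le G$ and $N_m\le N$. An \emph{online strategy} knows $r,\ell,G,N$. In step $0$, it receives $(\mu_0,g_0)$ and chooses $q$, $\alpha$ and $\cC_0$. In step $j\ge1$, it receives $(\lambda_j,g_j)$ and chooses $\cC_j$ and merge $j$. It is not told $m$. It has \emph{lookahead} $L$ if in each step it also sees the next $L$ requests, as far as they exist. It may be randomized, provided that it always produces a merge chain. It is \emph{$R$-competitive} if $\mathbb{E}[\Gamma]\le R\,\Gamma^*$ for every fixed schedule within the bounds.
\end{definition}

\begin{theorem}\label{thm:online}
Let $G\ge r$, and put
\[
R_G:=\frac{\min\{r+\ell,\;h(G)\}}{r}.
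\]
\begin{enumerate}[(i)]
\item For every $N$, there is a deterministic $R_G$-competitive online strategy without lookahead.
\item For every $L\ge0$ and $R<R_G$, and all sufficiently large $N$, no randomized online strategy with lookahead $L$ is $R$-competitive.
\end{enumerate}
In particular, as $N\to\infty$, the best competitive ratio is $1$ if $G\le r+\ell$, and it tends to $1+\ell/r$ if $h(G)\ge r+\ell$.
\end{theorem}
\begin{IEEEproof}
(i) The pair $(\sigma_j,\beta_j)$ of the lazy profile depends only on $G$ and on the schedule up to index $j$. Choose $\alpha=\operatorname{lcm}(1,\dots,G+\ell)$ and $q$ as in~\eqref{eq:q}. By Theorem~\ref{thm:total}(ii) and Remark~\ref{rem:causal}, the construction of Section~\ref{sec:construction} realizes the lazy profile online. Taking the first generic matrix in a fixed order at each step makes the strategy deterministic.

We claim that
\[
\min\{g,h(G)\}\le R_G\,h(g)\qquad\text{for all }g\ge1 .
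\]
For $g\le r$, this holds because $h(g)=g$ and $R_G\ge1$. For $g>r$, we have $h(g)\ge r$, so $h(G)\le(h(G)/r)\,h(g)$. We also have $g\le(w/r)\,h(g)$ by Proposition~\ref{prop:nu}(ii). This proves the claim. Applying it to $g_{j-1}$ and $g_j$ gives $s_j\le R_G\eta_j$. By Theorem~\ref{thm:total}(iii), the total cost of the strategy is
\[
\Lambda_m+\sum_{j=1}^m\frac{s_j}{N_{j-1}}\le R_G\Bigl(\Lambda_m+\sum_{j=1}^m\frac{\eta_j}{N_{j-1}}\Bigr)\le R_G\,\Gamma^* .
\]

(ii) If $G\le w$, then $R_G=1$, and the claim holds because $\Gamma\ge\Gamma^*>0$. Let $G>w$ and $p=\min\{w,h(G)\}$, so that $r<p\le w$. Choose $g'\le G$ with $h(g')=p$, and put $d=g'+\ell$. We use two schedules with the same $N_0\ge d$ and the same $\lambda_1$, and with all later merge factors equal to $2$. The first has $L+1$ merges, and $g_0=\dots=g_{L+1}=w$. The second extends the first by one merge, with $g_{L+2}=g'$.

Since $h(w)=r$, the profile with all $\sigma_j=r$ and $\beta_j=0$ is admissible for the first schedule. Likewise, the profile with all $\sigma_j=p$ and $\beta_j=0$ is admissible for the second. Their least total costs therefore satisfy
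\[
\Gamma_1^*\le\frac{r}{N_0}\Bigl(1+\frac{2}{\lambda_1}\Bigr),\qquad
\Gamma_2^*\le\frac{2p}{N_0}.
\]

Consider an $R$-competitive strategy with lookahead $L$. In steps $0$ and $1$ it sees the same requests under both schedules, so $c_1$ has the same distribution under both. The first schedule and $\Gamma\ge c_1/N_0$ give
\[
\mathbb{E}[c_1]\le R\,r\,(1+2/\lambda_1).
\]
Under the second schedule, $\W(1,L+2)$ at $e=d$ shows that every chain satisfies
\[
d\,\Gamma\ge d\,B_{2,L+2}\ge p-\sigma_1-d\beta_1\ge p-c_1 .
\]
Hence $p-\mathbb{E}[c_1]\le2pdR/N_0$. Adding the two bounds yields
\[
R\;\ge\;\frac{p}{r(1+2/\lambda_1)+2pd/N_0}.
\]
The right side tends to $p/r=R_G$ as $\lambda_1,N_0\to\infty$. Both schedules are within the bounds once $N\ge2^{L+1}\lambda_1N_0$, which completes the proof.
\end{IEEEproof}

For $\ell\le r$, the condition $h(G)\ge r+\ell$ is simply $G\ge r+2\ell$. In contrast with the lazy strategy, a strategy that makes every merge as cheap as it can be, starting with $c_1=\hat c_1$, has a competitive ratio that is unbounded in $N$ whenever $G>r+\ell$. This follows from Theorem~\ref{thm:compose}(ii) with $g=r+\ell$ and $g'=r+\ell+1$.

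\section{Conclusion}\label{sec:conclusion}

We characterized the read bandwidth costs of sequences of stable global merges between optimal-distance LRCs with fixed local parameters. Optimal merges compose when the intermediate codes have at most $r$ global parities. Above this threshold, a merge can meet the distance requirement while discarding parity information that a later merge needs, and recovering it can cost a constant fraction of the stored data. Carrying this information forward costs at most a factor $1+\ell/r$ in total. For large parameter bounds, no online strategy guarantees a smaller constant.

\paragraph*{Open Problems and Future Work}
Our global parity coefficients come from a probabilistic argument, and the field size~\eqref{eq:q} is large. Explicit chains over small fields would be of practical interest. It is also natural to allow schedules that contain splits, that change $r$ or $\ell$, or that merge codewords with different histories. Finally, a system could keep part of the retired parities for some time. The resulting trade-off between temporary storage and bandwidth is not addressed here.

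\end{document}
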